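\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathrsfs,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Alternating Levenberg--Marquardt Training of Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Physics-informed neural networks (PINNs) can be trained by alternating several Levenberg--Marquardt steps on the output coefficients with one gradient step on the hidden layers. Wu, Barreau, Aguiar and Johansson introduced this scheme, FALM-PINN, together with a theorem on its global convergence to critical points. Most of their proof is spent bounding the gradient by the net displacement of a whole iteration. In this note, we prove the theorem without such a bound. Each iterate is reached by a gradient step and left by a Levenberg--Marquardt step, and these two steps already control the two blocks of its gradient. Combined with Taylor's formula, this gives all four conclusions of the theorem, with the original constant and parameter ranges. It also gives a rate for the gradient in which the number of inner steps does not appear. A worked example shows that the Hessian bound must be understood to hold along the steps, as both proofs use it, and not only near the iterates.
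\end{abstract}

\end{frontmatter}

\section{Introduction}
Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation (PDE) by minimizing its squared residual at sample points~\cite{raissi}. Because the network is linear in its output layer, it is natural to train that layer separately. Buzzi et al.~\cite{buzzi} alternate between the weights and the centers of radial basis function networks; Cyr et al.~\cite{cyr} combine least-squares solves with gradient descent; and IFeF-PINN~\cite{ifef} fits the coefficients on a learned basis of Fourier features. For nonlinear PDEs, the FALM-PINN method of Wu et al.~\cite{falm} takes $J$ Levenberg--Marquardt (LM) steps~\cite{levenberg,marquardt} on the coefficients before each gradient step on the hidden layers. Its main guarantee, \cite[Theorem~1]{falm}, is global convergence to critical points without convexity.

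The proof in~\cite{falm} follows the pattern of Attouch et al.~\cite{abs} and Bolte et al.~\cite{palm}, in which the displacement of an iteration bounds the decrease of the loss from below and the new gradient from above. The second bound is delicate when $J\ge2$, since inner steps may cancel in the displacement.

General block-coordinate analyses, which also cover constrained or nonsmooth problems, handle repeated updates by following the iterates through a cycle of bounded length. Bonettini et al.~\cite{bonettini} use a nested induction over blocks and inner steps; Xu and Yin~\cite{xuyin} pass to the limit in the subproblem of each block along a shifted subsequence; and Brice\~no-Arias et al.~\cite{flex} bound a subgradient by the sum of all step lengths in a cycle. Chouzenoux et al.~\cite{cpr} and Ochs~\cite{ochs} allow variable metrics, again with cycles of bounded length.

With only two blocks, there is no need to follow a cycle. In their analysis of the two-block Gauss--Seidel method, Grippo and Sciandrone~\cite{gs} obtain stationarity in one block from the update that precedes an iterate, and in the other block from the update that follows it. This is the idea closest to ours. We apply it to the two individual steps adjacent to an iterate of FALM-PINN, reading a partial gradient directly from the step that it generates, as is customary for block gradient methods~\cite{beck}.

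This note makes three contributions. First, we obtain a short, self-contained proof of the convergence theorem (Theorem~\ref{thm:main}). Its ingredients are classical, and the gain is that no stationarity estimate for the output of the LM solver is needed. Second, the same inequalities give a gradient rate that remains valid for unbounded numbers of inner steps. Third, we identify where the Hessian bound has to hold for the theorem to be true.

Section~\ref{sec:background} recalls the loss and the algorithm. Section~\ref{sec:theory} contains the proof and compares it with earlier ones, and Section~\ref{sec:conclusion} concludes. The worked example is in \ref{app:example}.

\section{Background}
\label{sec:background}

\subsection{Physics-informed neural networks with Fourier-enhanced features}
Consider a PDE system $\mathscr N[u]=f$ with boundary conditions $\mathscr B[u]=g$. Let $h_\omega(x)$ be the last hidden layer of a network with parameters $\omega$, and let $\mathbf B_D$ be a fixed matrix with $D$ rows. In~\cite{falm}, each component of the approximate solution $u_{\omega,\beta}$ is a linear combination of the entries of
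\[
\psi_D(x)=\frac1{\sqrt D}
\begin{bmatrix}\cos(2\pi\mathbf B_Dh_\omega(x))\\ \sin(2\pi\mathbf B_Dh_\omega(x))\end{bmatrix},
\]
and the vector $\beta$ collects the coefficients. Write $z=(\omega,\beta)$. For boundary points $x_b^i$, collocation points $x_f^i$ and a weight $\lambda>0$, the loss is
\[
\Phi(z)=\frac1{N_b}\sum_{i=1}^{N_b}\bigl\|(\mathscr B[u_{\omega,\beta}]-g)(x_b^i)\bigr\|^2
+\frac\lambda{N_f}\sum_{i=1}^{N_f}\bigl\|(\mathscr N[u_{\omega,\beta}]-f)(x_f^i)\bigr\|^2 .
\]
Stacking the weighted residuals in a vector $\bm r(z)$ gives $\Phi=\|\bm r\|^2$ and $\nabla_\beta\Phi=2\mathbf J^\top\bm r$, where $\mathbf J=\partial\bm r/\partial\beta$. As in~\cite{falm}, the model is smooth. We use only that $\bm r$ is $C^1$ and $\Phi$ is $C^2$. Vectors carry the Euclidean norm and matrices the spectral norm.

\subsection{Alternating optimization}
The theorem concerns the alternating phase of \cite[Algorithm~1]{falm}, started from any point $z^0$. Iteration $k$ begins at $z^k=(\omega^k,\beta^k)$. The lower level sets $\beta^{k,0}=\beta^k$ and takes $J\ge1$ LM steps,
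\begin{equation}
\label{eq:lm}
\mathbf H_{k,j}\,d_{k,j}=-\nabla_\beta\Phi(\omega^k,\beta^{k,j}),\qquad
\beta^{k,j+1}=\beta^{k,j}+d_{k,j},\qquad 0\le j<J.
\end{equation}
Here $\mathbf H_{k,j}=2\mathbf J^\top\mathbf J+\gamma_{k,j}\mathbf I$, with $\mathbf J$ evaluated at $(\omega^k,\beta^{k,j})$ and damping $\gamma_{k,j}>0$. This is the normal equation of~\cite{falm} multiplied by two. The upper level sets $\beta^{k+1}=\beta^{k,J}$ and takes one gradient step,
\begin{equation}
\label{eq:gd}
e_k=-\eta\,\nabla_\omega\Phi(\omega^k,\beta^{k+1}),\qquad \omega^{k+1}=\omega^k+e_k .
\end{equation}
An iteration thus consists of $J+1$ \emph{steps}, each of which traverses a line segment in parameter space.

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Convergence of the alternating optimization}
\label{sec:proof}
We begin by gathering the hypotheses, which in~\cite{falm} appear in Assumption~1, in the proof of Proposition~1, and in Lemma~3.

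\begin{assumption}[Bounded iterates and parameter ranges]
\label{asm}
The iterates $z^k$ lie in a compact set $\mathcal B$. With $L>0$ a bound for $\|\nabla^2\Phi\|$ on the segments traversed by the steps, the parameters satisfy
\[
0<\eta<2/L,\qquad L/2<\gamma\le\gamma_{k,j}\le\bar\gamma<\infty .
\]
\end{assumption}

The analysis in~\cite{falm} treats constant damping, $\gamma=\bar\gamma$, and uses the Hessian bound on the same segments (see Remark~\ref{rem:L}). Define the positive constants
\[
a_\beta=\gamma-\frac L2,\qquad a_\omega=\frac1\eta-\frac L2,\qquad
c=\min\Bigl\{\frac{a_\beta}J,\;a_\omega\Bigr\}.
\]
The last of these is the constant $c$ of \cite[Theorem~1]{falm}.

\begin{lemma}[Descent]
\label{lem:descent}
Under Assumption~\ref{asm}, for every $k\ge0$,
\[
\Phi(z^k)-\Phi(z^{k+1})\ \ge\ a_\beta\sum_{j<J}\|d_{k,j}\|^2+a_\omega\|e_k\|^2 .
\]
\end{lemma}

\begin{proof}
For a step from $y$ to $y+s$, Taylor's formula gives
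\[
\Phi(y)-\Phi(y+s)\ge-\langle\nabla\Phi(y),s\rangle-\tfrac L2\|s\|^2 .
\]
The first term on the right equals $d_{k,j}^\top\mathbf H_{k,j}d_{k,j}\ge\gamma\|d_{k,j}\|^2$ for the step~\eqref{eq:lm}, and $\|e_k\|^2/\eta$ for the step~\eqref{eq:gd}. Add these $J+1$ inequalities.
\end{proof}

\begin{theorem}[Global convergence to critical points]
\label{thm:main}
Under Assumption~\ref{asm}:
\begin{enumerate}
\item[\rm(i)] the losses $\Phi(z^k)$ never increase, and they have a limit $\Phi^\star\ge0$;
\item[\rm(ii)] $\sum_{k\ge0}\|z^{k+1}-z^k\|^2\le(\Phi(z^0)-\Phi^\star)/c$, so that $z^{k+1}-z^k\to0$;
\item[\rm(iii)] $\nabla\Phi(z^k)\to0$;
\item[\rm(iv)] accumulation points of $\{z^k\}$ exist, and $\nabla\Phi$ vanishes at each of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:descent} and $\Phi\ge0$ give (i), and summing the lemma over $k$ gives
\begin{equation}
\label{eq:sum}
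\sum_{k\ge0}\Bigl(a_\beta\sum_{j<J}\|d_{k,j}\|^2+a_\omega\|e_k\|^2\Bigr)\le\Phi(z^0)-\Phi^\star .
\end{equation}
This implies (ii), since $\|z^{k+1}-z^k\|^2\le J\sum_{j<J}\|d_{k,j}\|^2+\|e_k\|^2$ by the Cauchy--Schwarz inequality.

For $k\ge1$, the point $z^k$ is left by the step $d_{k,0}$ and reached by the step $e_{k-1}$. Let $\Lambda=\bar\gamma+2\max_{\mathcal B}\|\mathbf J\|^2$. Eq.~\eqref{eq:lm} for the outgoing step, and Eq.~\eqref{eq:gd} with the Hessian bound for the incoming step, give
\begin{align}
\|\nabla_\beta\Phi(z^k)\|&=\|\mathbf H_{k,0}\,d_{k,0}\|\le\Lambda\|d_{k,0}\|,\label{eq:out}\\
\|\nabla_\omega\Phi(z^k)\|&\le\|\nabla_\omega\Phi(\omega^{k-1},\beta^k)\|+L\|e_{k-1}\|
=(\eta^{-1}+L)\|e_{k-1}\|.\label{eq:in}
\end{align}
Both bounds tend to zero by~\eqref{eq:sum}, which proves (iii). Finally, (iv) follows from (iii) because $\mathcal B$ is compact and $\nabla\Phi$ is continuous.
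\end{proof}

\subsection{Comparison and consequences}
The proof is now complete, and it does not rely on the following remarks.

\begin{remark}[Relation to earlier proofs]
Lemma~\ref{lem:descent}, the Cauchy--Schwarz step and Eq.~\eqref{eq:in} are standard, and they also occur in~\cite{falm}. The difference lies in Eq.~\eqref{eq:out}, which is just the definition of the next LM step. It replaces four estimates in \cite[Proposition~1 and Lemma~3]{falm}. There, $\nabla_\beta\Phi$ is first bounded at the end of the inner loop in terms of the last inner step. That step is then compared with the net displacement through
\begin{equation}
\label{eq:kappa}
\|d_{k,J-1}\|\le\kappa_J\,\|d_{k,0}+\dots+d_{k,J-1}\| .
\end{equation}
The resulting bound is carried across the upper-level step, and the two blocks are finally merged into $\|\nabla\Phi(z^{k+1})\|\le b\|z^{k+1}-z^k\|$. Inequality~\eqref{eq:kappa} is stated in~\cite{falm} without proof. For $J\ge2$, a constant $\kappa_J$ that is uniform in $k$ requires a further argument to exclude cancellation. That question does not arise here.

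The cycle-based analyses~\cite{bonettini,xuyin,flex} avoid~\eqref{eq:kappa} as well, but they transfer information across the steps of a cycle, through subsequences or accumulated Lipschitz errors. Eqs.~\eqref{eq:out} and~\eqref{eq:in} involve two steps, however long the cycle is, and no gradient is transferred across any LM step.
\end{remark}

\begin{remark}[Rate and number of inner steps]
Squaring~\eqref{eq:out} and~\eqref{eq:in} and using~\eqref{eq:sum} yields
\[
\sum_{k\ge1}\|\nabla\Phi(z^k)\|^2\le
\max\Bigl\{\frac{\Lambda^2}{a_\beta},\ \frac{(\eta^{-1}+L)^2}{a_\omega}\Bigr\}
\bigl(\Phi(z^0)-\Phi^\star\bigr).
\]
Hence $\min_{1\le k\le K}\|\nabla\Phi(z^k)\|=O(K^{-1/2})$, with a constant that for given $\mathcal B$ and $L$ does not involve $J$. The value of $J$ entered the proof only in (ii). Under Assumption~\ref{asm}, this rate and claims (i), (iii) and (iv) therefore remain true if iteration $k$ takes any finite number $J_k\ge1$ of LM steps, even when $\sup_kJ_k=\infty$.
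\end{remark}

\begin{remark}[Linear PDEs]
If $\bm r$ is affine in $\beta$, expanding the square shows that an LM step lowers $\Phi$ by exactly $\|\mathbf Jd_{k,j}\|^2+\gamma_{k,j}\|d_{k,j}\|^2$. Lemma~\ref{lem:descent} and Theorem~\ref{thm:main} then hold for every $\gamma>0$, with $a_\beta=\gamma$.
\end{remark}

\begin{remark}[The constant $L$]
\label{rem:L}
Wu et al.\ set $L=\sup_{\mathcal B}\|\nabla^2\Phi\|$ and apply Taylor's inequality with this constant to every step. They thus treat $\mathcal B$ as containing the traversed segments, in which case their $L$ is admissible in Assumption~\ref{asm}. If $\mathcal B$ were only required to contain the points $z^k$, the statement with that value of $L$ would be false, even for convex $\mathcal B$ (\ref{app:example}).

This affects only the value of $L$, and no boundedness of the inner iterates has to be assumed. Indeed, let $\mathcal B_1$ be the set of points within distance one of $\mathcal B$, let $G=\max_{\mathcal B_1}\|\nabla\Phi\|$, and take any $L$ larger than both $\max_{\mathcal B_1}\|\nabla^2\Phi\|$ and $2(J+1)G$. If $\gamma>L/2$ and $\eta<2/L$, a step that starts in $\mathcal B_1$ has length at most $2G/L\le1/(J+1)$. By induction, all segments of iteration $k$ stay within distance one of $z^k\in\mathcal B$, so this $L$ is admissible.
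\end{remark}

\section{Conclusion and future work}
\label{sec:conclusion}
The convergence theorem for FALM-PINN follows from two facts: the steps are square summable, and the gradient at an iterate is controlled by the two steps adjacent to it. Like the original theorem, our result concerns plain gradient steps at the upper level and, for nonlinear PDEs, damping above $L/2$. The experiments in~\cite{falm} use Adam and very small damping. A guarantee in that regime would need a replacement for Lemma~\ref{lem:descent}, and we leave it for future work.

\appendix
\section{Worked example: cancelling inner steps}
\label{app:example}
We show that a Hessian bound near the iterates $z^k$ alone is not enough. Consider
\[
-u''+q(u)=0\ \text{ on }(0,1),\qquad u'(0)=u'(1)=0,
\]
where $q(s)=s+\frac38(15s-10s^3+3s^5)$. Then $q'(s)=1+\frac{45}8(1-s^2)^2$, and
\[
q(\pm1)=\pm4,\qquad q'(\pm1)=1,\qquad q''(\pm1)=0 .
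\]
Take $\lambda=1$, arbitrary collocation points, one hidden neuron, $D=1$ and $\mathbf B_D=\varepsilon/(2\pi)$, so that
\[
u_{\omega,\beta}=\beta_1\cos(\varepsilon h_\omega)+\beta_2\sin(\varepsilon h_\omega),\qquad
h_\omega(x)=\tanh(\omega_1x+\omega_2).
\]
Let $z_\pm$ be the points with $\omega=0$ and $\beta=(\pm1,0)$. At these points $u\equiv\pm1$ and $\partial_{\beta_1}u\equiv1$, while the derivatives of $u$ in $\beta_2$ and $\omega$ vanish identically in $x$. The boundary residuals and their first derivatives are therefore zero, and each collocation residual equals $\pm4/\sqrt{N_f}$. It follows that at $z_\pm$
\[
\mathbf J^\top\mathbf J=\operatorname{diag}(1,0),\qquad
\nabla_\beta\Phi=(\pm8,0),\qquad \nabla_\omega\Phi=0 .
\]
With constant damping $\gamma=2$, the LM step at $z_\pm$ is $(\mp2,0)$, so it exchanges $z_+$ and $z_-$. For $J=2$ and $z^0=z_+$, we obtain $z^k=z_+$ and $\|\nabla\Phi(z^k)\|=8$ for all $k$. Claims (iii) and (iv) fail, and so does~\eqref{eq:kappa}.

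For $\varepsilon=0$ the loss is $q(\beta_1)^2$, whose Hessian at $z_+$ has norm $2$. By continuity, for small $\varepsilon>0$ there is a closed ball $\mathcal B$ around $z_+$ with $L_{\mathcal B}=\sup_{\mathcal B}\|\nabla^2\Phi\|<3$. This ball contains every $z^k$, and the parameters $\gamma=2$ and $\eta=1/2$ satisfy $\gamma>L_{\mathcal B}/2$ and $\eta<2/L_{\mathcal B}$. Assumption~\ref{asm} excludes the example, because $\partial_{\beta_1}^2\Phi=2q'(0)^2>2\gamma$ at the midpoint of the segment from $z_+$ to $z_-$.

\begin{thebibliography}{99}

\bibitem{raissi}
M.~Raissi, P.~Perdikaris, G.~E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, Journal of Computational Physics 378 (2019) 686--707.

\bibitem{buzzi}
C.~Buzzi, L.~Grippo, M.~Sciandrone, Convergent decomposition techniques for training RBF neural networks, Neural Computation 13~(8) (2001) 1891--1920.

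\bibitem{cyr}
E.~C. Cyr, M.~A. Gulian, R.~G. Patel, M.~Perego, N.~A. Trask, Robust training and initialization of deep neural networks: An adaptive basis viewpoint, in: Mathematical and Scientific Machine Learning, PMLR, 2020, pp. 512--536.

\bibitem{ifef}
Y.~Wu, M.~Aguiar, K.~H. Johansson, M.~Barreau, Iterative training of physics-informed neural networks with Fourier-enhanced features, arXiv:2510.19399 (2025).

\bibitem{falm}
Y.~Wu, M.~Barreau, M.~Aguiar, K.~H. Johansson, Alternating Levenberg--Marquardt training of physics-informed neural networks with Fourier-enhanced features, arXiv:2608.05892 (2026).

\bibitem{levenberg}
K.~Levenberg, A method for the solution of certain non-linear problems in least squares, Quarterly of Applied Mathematics 2~(2) (1944) 164--168.

\bibitem{marquardt}
D.~W. Marquardt, An algorithm for least-squares estimation of nonlinear parameters, Journal of the Society for Industrial and Applied Mathematics 11~(2) (1963) 431--441.

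\bibitem{abs}
H.~Attouch, J.~Bolte, B.~F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods, Mathematical Programming 137 (2013) 91--129.

\bibitem{palm}
J.~Bolte, S.~Sabach, M.~Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Mathematical Programming 146 (2014) 459--494.

\bibitem{bonettini}
S.~Bonettini, M.~Prato, S.~Rebegoldi, A cyclic block coordinate descent method with generalized gradient projections, arXiv:1502.06737 (2015).

\bibitem{xuyin}
Y.~Xu, W.~Yin, A globally convergent algorithm for nonconvex optimization based on block coordinate update, arXiv:1410.1386 (2014).

\bibitem{flex}
L.~Brice\~no-Arias, P.~Gon\c{c}alves, G.~Lauga, N.~Pustelnik, E.~Riccietti, A flexible block-coordinate forward-backward algorithm for non-smooth and non-convex optimization, arXiv:2510.26477 (2025).

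\bibitem{cpr}
E.~Chouzenoux, J.-C. Pesquet, A.~Repetti, A block coordinate variable metric forward--backward algorithm, Journal of Global Optimization 66 (2016) 457--485.

\bibitem{ochs}
P.~Ochs, Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano, arXiv:1602.07283 (2016).

\bibitem{gs}
L.~Grippo, M.~Sciandrone, On the convergence of the block nonlinear Gauss--Seidel method under convex constraints, Operations Research Letters 26~(3) (2000) 127--136.

\bibitem{beck}
A.~Beck, L.~Tetruashvili, On the convergence of block coordinate descent type methods, SIAM Journal on Optimization 23~(4) (2013) 2037--2060.

\end{thebibliography}

\end{document}
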